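# An Exponential Oracle Lower Bound for the Nonlinear $\mathscr P_*(\kappa)$-Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** This work asks whether the handicap $\kappa$ can be removed from the complexity of $\mathscr P_*(\kappa)$-complementarity problems, or replaced by its logarithm. For nonlinear problems in the oracle model the answer is no. Every randomized algorithm that sees the mapping only through its values, derivatives or other local information needs at least $(2^n-2)/n$ queries in the worst case. The hard mappings are twice continuously differentiable uniform $\mathscr P$-functions, and the logarithms of their handicap, conditioning and inverse accuracy are all $O(n^4\log n)$. When the mapping is given by a program, the problem is hard for the promise version of the class UEOPL. It then has no polynomial-time algorithm, assuming subexponentially secure obfuscation and injective one-way functions. The linear problem is not settled by these results.

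**Keywords** Nonlinear $\mathscr P_*(\kappa)$-complementarity problem, handicap, interior-point methods, uniform $\mathscr P$-function, oracle complexity.

**AMS 2010 subject classifications** 90C33, 90C51, 90C60

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for a pair $(z,w)\in\mathbb R^{2n}$ such that

$$-f(z)+w=0,\qquad (z,w)\ge 0,\qquad zw=0. \tag{1.1}$$

We call (1.1) a $\mathscr P_*(\kappa)$-NCP if, for all $z,z'$, the differences $\Delta z=z-z'$ and $\Delta f=f(z)-f(z')$ satisfy

$$(1+4\kappa)\sum_{i\in I_+}\Delta z_i\Delta f_i+\sum_{i\in I_-}\Delta z_i\Delta f_i\ge 0, \tag{1.2}$$

where $I_+$ and $I_-$ index the nonnegative and the negative products. The smallest such $\kappa\ge0$ is the handicap. For affine $f$ this is the linear problem of Kojima et al. [15], whose horizontal form is the $\mathscr P_*(\kappa)$-HLCP.

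The dependence on $\kappa$ is the main open issue for these problems. In the linear case the handicap can be exponential in the input length [6], but it is never larger than that [7]. A bound polynomial in $\log(2+\kappa)$ would therefore give a polynomial-time algorithm.

In 2009, Wang and Bai [23] obtained a large-update bound for $\mathscr P_*(\kappa)$-HLCP that is linear in $\kappa$. In 2025, Mokrani, Chalekh and Djeffal [17] stated, for a new kernel function, a bound in which $\kappa$ does not appear. Their step-size lemmas are taken from [2], where the search directions are orthogonal, so they do not justify that bound for $\kappa>0$. In 2026, Ma, Végh and Vladu [16] reduced the dependence to $\sqrt{1+\kappa}$ and raised the prospect of a logarithmic one. Interior-point methods (IPMs) have also been extended to the nonlinear problem, with bounds polynomial in $\kappa$ and in a smoothness constant [14, 21].

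Much less is known about lower bounds for arbitrary algorithms. Brouwer fixed points need exponentially many queries [13], but the hard instances are not known to satisfy (1.2). The neighboring classes with unique solutions are easy: polynomially many queries suffice for strongly monotone mappings [20] and for contractions in the maximum norm [5]. For unique sink orientations, the combinatorial model of $\mathscr P$-matrix problems, the lower bound of [22] is almost quadratic. To our knowledge, no superpolynomial bound was known for $\mathscr P_*(\kappa)$ mappings or for uniform $\mathscr P$-functions.

This paper proves such a bound. On a class of smooth problems whose parameters all have logarithm $O(n^4\log n)$, any randomized algorithm needs at least

$$\frac{2^n-2}{n}$$

queries (Theorem 4.1), while $2^{O(n\log n)}$ suffice (Proposition 4.1). The same construction gives computational hardness when $f$ is supplied as a program (Theorem 4.2). Thus the $\mathscr P_*(\kappa)$ property cannot by itself support a bound polynomial in $n$ and in the logarithms of these parameters. Any such bound for the HLCP has to use more of its linear structure.

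The construction has two steps. The first encodes a long sequence in a smooth mapping. It is a continuous form of Bennett's pebbling strategy [3], which was used for search problems in [1, 4] and for a nested problem on a grid in [9]. The second step is a graded Vandermonde change of variables, which turns information on the *leading* minors of the Jacobian into nonnegativity of *all* its principal minors. The use of rapidly decreasing scales in this step is in the spirit of Fisher and Fuller [10].

Section 2 fixes the problem class and the model of computation. Section 3 constructs the mapping, and Section 4 derives the complexity results. Section 5 gives two small examples, and Section 6 concludes.

Throughout, $n\ge2$, $[s]=\{1,\dots,s\}$, $e$ is the vector of ones and $\|\cdot\|$ is the maximum norm. Products and minima of vectors are componentwise. $G_{I,J}$ is the submatrix of $G$ with rows $I$ and columns $J$. A $\mathscr P_0$-matrix is one whose principal minors are all nonnegative.

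## 2. Preliminaries

### 2.1. The class of problems

We use the following two conditions, for all $z,z'$:

$$\max_i\Delta z_i\Delta f_i\ge\alpha\|\Delta z\|^2,\qquad \|\Delta f\|\le L\|\Delta z\|. \tag{2.1}$$

With $\alpha>0$, the first one defines a uniform $\mathscr P$-function [18]. A point $z$ is an *$\varepsilon$-solution* if $\|\min(z,f(z))\|\le\varepsilon$. In particular, a feasible point with gap $z^Tf(z)\le\varepsilon^2$ is an $\varepsilon$-solution.

**Definition 2.1.** The class $\mathscr F(n,K)$ consists of the $C^2$ mappings $f$, each supplied with a point $z^0$ and a number $\mu_0>0$, such that:

- (1.2) holds with $\kappa=2^K$, and (2.1) holds with $\alpha=2^{-K}$ and $L=2^K$;
- (1.1) has a solution $z^*\in[0,2^K]^n$;
- $z^0>0$, $f(z^0)>0$, $\|z^0f(z^0)/\mu_0-e\|_2\le\frac14$ and $n\mu_0\le2^K$.

The last condition provides the usual well-centered starting point of an IPM. Passing to the limit in (1.2) shows that every Jacobian $\nabla f(z)$ is a $\mathscr P_*(\kappa)$-matrix. Hence every Newton system is that of a $\mathscr P_*(\kappa)$-HLCP.

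**Lemma 2.1** ([11]; [18]; [8, Proposition 3.5.9])
If $F:\mathbb R^n\to\mathbb R^n$ is $C^1$ and $\nabla F$ is everywhere a $\mathscr P_0$-matrix, then for all $y\ne y'$ there is an index $i$ with $y_i\neq y_i'$ and $(y_i-y_i')(F_i(y)-F_i(y'))\ge0$.

The next lemma is standard.

**Lemma 2.2**
If (2.1) holds, then (1.2) holds with $\kappa=nL/\alpha$. Moreover, if $z^*$ solves (1.1) and $z$ is an $\varepsilon$-solution, then $\|z-z^*\|\le\varepsilon(1+L)/\alpha$.

*Proof*
The first sum in (1.2) is at least $\alpha\|\Delta z\|^2$, and the second is at least $-nL\|\Delta z\|^2$. This gives the first claim.

Let $q=\min(z,f(z))$ and take $z'=z^*$. The pair $(z-q,f(z)-q)$ is nonnegative and complementary, so $(\Delta z_i-q_i)(\Delta f_i-q_i)\le0$ for all $i$. Hence $\Delta z_i\Delta f_i\le\varepsilon(1+L)\|\Delta z\|$, and (2.1) gives the second claim. □

### 2.2. The generic algorithm for $\mathscr P_*(\kappa)$-NCP

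A *query* at $z$ returns the germ of $f$ at $z$, that is, everything determined by $f$ on arbitrarily small neighborhoods of $z$. This includes $f(z)$ and all derivatives that exist there.

> **Input** $n$, $K$, $z^0$, $\mu_0$.
> **While** the algorithm chooses to continue **do**
> &emsp;compute a point $z\in\mathbb R^n$ from the earlier answers and random bits;
> &emsp;query $f$ at $z$.
> **Output** a point of $\mathbb R^n$.

Only queries are counted. The model contains all kernel-based, predictor-corrector, higher-order, smoothing and cutting-plane methods, provided that each evaluation of $f$ or of its derivatives is counted.

### 2.3. Verifiable lines

Put $T=2^n-1$. A *verifiable line* is a sequence of labels $v_1,\dots,v_{T+1}\in[2^m]$. We are given $v_1$ and access to the checker

$$\mathscr C(k,v)=\begin{cases}v_{k+1}&\text{if } v=v_k,\\ 0&\text{otherwise,}\end{cases}\qquad k\in[T].$$

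The task is to find $v_T$. This is an indexed form of the Sink-of-Verifiable-Line problem [1, 4].

**Lemma 2.3**
Let $m=n+2$, let $v_1=1$, and let the other labels be independent and uniform. An algorithm that makes $Q\le T-2$ calls to $\mathscr C$ finds $v_T$ with probability at most $1/3$.

*Proof*
We may assume that the algorithm is deterministic. Treat its output as one more call, with index $T$. Say that a call $(k,v)$ is *lucky* if $v=v_k$ although $v_k$ has been neither given nor returned before.

Before the first lucky call, the known labels form an initial segment that grows by at most one per call. After $Q$ calls it does not contain $v_T$, so success requires a lucky call. Before the first lucky call, each unknown label is conditionally uniform on at least $2^m-Q$ values. The success probability is therefore at most $(Q+1)/(2^m-Q)\le1/3$. □

## 3. Properties of the new parametric mapping

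Fix a verifiable line. Let $\sigma(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Put

$$\beta(t)=\sigma(2-8|t|),\qquad h(t)=\sigma(t+\tfrac12)-\tfrac12 .$$

These functions are $C^2$ and have the following properties:

- $0\le\sigma'\le2$;
- $\beta=1$ for $|t|\le\frac18$, $\beta=0$ for $|t|\ge\frac14$, and $|\beta'|\le16$;
- $h(0)=0$, $|h|\le\frac12$, $0\le h'\le2$, and $h'\ge1$ for $|t|\le\frac14$.

For $x\in\mathbb R^n$ set $t_n=3$ and $a_n=0$. For $j=n,n-1,\dots,1$ define $k_j=a_j+2^{j-1}$ and

$$s_j=\sigma(t_j-1)\,v_{k_j},\qquad \omega_j=\sigma(t_j-2)\,\beta(x_j-v_{k_j}), \tag{3.1}$$

$$t_{j-1}=3\big[\sigma(t_j)-\sigma(2\omega_j)+\sigma(2\omega_j-1)\big],\qquad a_{j-1}=\begin{cases}k_j&\text{if }\omega_j>\frac12,\\ a_j&\text{otherwise.}\end{cases} \tag{3.2}$$

Then $k_j\in[T]$, and $t_j,a_j,s_j$ depend only on $x_{j+1},\dots,x_n$.

The meaning is as follows. The number $s_j$ is the target of the coordinate $x_j$, and $t_j$ measures how far level $j$ has been switched on. While $x_j$ is far from $v_{k_j}$, the lower coordinates serve to compute this label. As $x_j$ approaches the label, the lower coordinates are switched off and then restarted from the index $k_j$.

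We define the residuals $r_j$, the cutoffs $\chi_j$ and the mapping $g$ by

$$r_j=x_j-s_j,\qquad \chi_j=\prod_{i<j}\beta(2^jr_i),\qquad g_j=\chi_j\,h(r_j). \tag{3.3}$$

**Lemma 3.1**
We have $0\le t_{j-1}\le3$ and

$$t_{j-1}\le6t_j,\qquad t_{j-1}\le12\,|\omega_j-\tfrac12|. \tag{3.4}$$

The index $k_j$ is locally constant on $\{t_j>0\}$, and $t_j,s_j,\omega_j,r_j,g_j$ are $C^2$ functions of $x$. The gradients of $r_j$ and $g_j$ have 1-norm at most $\Theta:=2^{m+7n+3}$.

*Proof*
If $\omega_j=0$, then $t_{j-1}=3\sigma(t_j)$. If $\omega_j>0$, then $t_j>2$. In that case $t_{j-1}=3(1-\sigma(2\omega_j))$ for $\omega_j\le\frac12$, and $t_{j-1}=3\sigma(2\omega_j-1)$ for $\omega_j\ge\frac12$. With $\sigma'\le2$ this gives the bounds on $t_{j-1}$.

We now use downward induction on $j$. Suppose that $t_j$ is $C^2$ and that $a_j$ is locally constant on $\{t_j>0\}$. On this set $s_j$ and $\omega_j$ are $C^2$, and on $\{t_j<1\}$ they vanish. These two open sets cover $\mathbb R^n$, so $s_j$, $\omega_j$ and $t_{j-1}$ are $C^2$. By (3.4), $t_{j-1}>0$ implies $t_j>0$ and $\omega_j\ne\frac12$. Hence $a_{j-1}$ is locally constant on $\{t_{j-1}>0\}$.

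For the gradients, we have $\|\nabla\omega_j\|_1\le2\|\nabla t_j\|_1+16$ and

$$\|\nabla t_{j-1}\|_1\le6\|\nabla t_j\|_1+12\|\nabla\omega_j\|_1\le30\|\nabla t_j\|_1+192 .$$

Thus $\|\nabla t_j\|_1+7\le7\cdot30^{n-j}$, and $\|\nabla r_j\|_1\le1+14\cdot2^m30^{n-1}\le2^{m+5n}$. Finally, (3.3) gives $\|\nabla g_j\|_1\le(2+n2^{n+3})2^{m+5n}\le\Theta$. □

**Lemma 3.2**
Let $j\ge1$. If $t_j=3$ and $|r_i|\le\frac18$ for all $i\le j$, then $t_1=3$, $k_1=a_j+2^j-1$ and $|x_1-v_{k_1}|\le\frac18$.

*Proof*
Since $t_j=3$, we have $s_j=v_{k_j}$. Hence $|x_j-v_{k_j}|\le\frac18$ and $\omega_j=1$. By (3.2), $t_{j-1}=3$ and $a_{j-1}=a_j+2^{j-1}$. Repeating this down to level 1 proves the claim. □

The targets depend on labels far along the line. The next lemma shows that the cutoffs hide every label that cannot be obtained at once.

**Lemma 3.3**
For every $x$, the germ of $g$ at $x$ is determined by $v_1$ and $n$ adaptive calls to $\mathscr C$.

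*Proof*
For $j=n,\dots,1$, call $\mathscr C(k_j,\hat x_j)$, where $\hat x_j$ is an integer nearest to $x_j$. We refer to this as call $j$.

If $t_j<2$, then $\omega_j$ vanishes near $x$. Otherwise $k_j$ is locally constant. If call $j$ succeeds, we know that $v_{k_j}=\hat x_j$. If it fails, then $|x_j-v_{k_j}|\ge\frac12$, and $\omega_j$ again vanishes near $x$. So the calls determine, in turn, all the indices $k_j$ and the germs of all $t_j$.

We claim that the germ of $s_j$ is known whenever $|r_i|\le\frac18$ for all $i<j$. If $t_j<1$, this germ is zero. Let $t_j\ge1$. Then it suffices to know $v_{k_j}$, and there are three cases.

- If call $j$ succeeded, the label is $\hat x_j$.
- If it failed and $j\ge2$, then $\omega_j=0$, $t_{j-1}=3$ and $a_{j-1}=a_j$. Lemma 3.2 at level $j-1$ gives $k_1=k_j-1$ and $\hat x_1=v_{k_1}$. So call 1 returned $v_{k_j}$.
- If it failed and $j=1$, we need $v_{a_1+1}$. Either $a_1=0$ and this label is given, or $a_1=k_i$ for some $i>1$ with $\omega_i>\frac12$. In the latter case call $i$ succeeded and returned the label.

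We can therefore find the germs of $r_1,r_2,\dots$ up to and including the first index $i$ with $|r_i|>\frac18$, if there is one. For $j>i$ the cutoff $\chi_j$ vanishes near $x$, and so does $g_j$. □

The mapping $g$ itself need not be a $\mathscr P_0$-function. We correct this by a linear change of variables. Let $b$ be the least integer with $2^b\ge2\cdot4^nn^{2n^2}\Theta^n$, and put

$$\eta=2^{-b},\qquad A_{jk}=(\eta k)^{j-1}\ \ (j,k\in[n]),\qquad F(y)=A^Tg(Ay). \tag{3.5}$$

Note that $b=O(nm+n^2\log n)$.

**Lemma 3.4**
Let the rows of $G\in\mathbb R^{n\times n}$ have 1-norm at most $\Theta$, and let $\det G_{[s],[s]}\ge1$. Then every principal minor of order $s$ of $A^TGA$ is positive.

*Proof*
Let $B_{jk}=k^{j-1}$ and $|S|=s$. For $|I|=s$ we have $\det A_{I,S}=\eta^{d(I)}\det B_{I,S}$, where $d(I)=\sum_{j\in I}(j-1)$. The exponent $d(I)$ attains its minimum $d_0$ only at $I=[s]$. The Cauchy–Binet formula gives

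$$\det(A^TGA)_{S,S}=\sum_{|I|=|J|=s}\eta^{d(I)+d(J)}\det B_{I,S}\,\det G_{I,J}\,\det B_{J,S}. \tag{3.6}$$

Since $\det B_{[s],S}$ is a Vandermonde determinant with distinct integer nodes, it is a nonzero integer. So the term $I=J=[s]$ is at least $\eta^{2d_0}$.

A determinant is at most the product of the 1-norms of its rows. Hence the minors of $B$ and $G$ are at most $n^{n^2}$ and $\Theta^n$ in absolute value. The remaining terms number fewer than $4^n$, and their absolute values add up to at most $4^n\eta^{2d_0+1}n^{2n^2}\Theta^n\le\frac12\eta^{2d_0}$. □

**Lemma 3.5**
The Jacobian $\nabla F(y)$ is a $\mathscr P_0$-matrix for every $y$.

*Proof*
Put $x=Ay$ and $H=\nabla g(x)$, so that $\nabla F(y)=A^THA$. The matrix $\nabla r(x)$ is upper triangular with unit diagonal. Let $\ell$ be the largest index with $\chi_\ell(x)>0$; it exists because $\chi_1=1$. The rows of $H$ are of three kinds.

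- For $j<\ell$: since $|r_i|<2^{-\ell}/4\le2^{-j}/8$ for all $i<\ell$, we have $\chi_j=1$ near $x$. So $\nabla g_j=h'(r_j)\nabla r_j$, with $h'(r_j)\ge1$.
- For $j=\ell$: $\nabla g_\ell$ equals $\chi_\ell h'(r_\ell)\nabla r_\ell$ plus a linear combination of $\nabla r_1,\dots,\nabla r_{\ell-1}$.
- For $j>\ell$: the nonnegative function $\chi_j$ vanishes at $x$, so $\nabla\chi_j=0$ and $\nabla g_j=0$.

Consider a principal minor of $A^THA$ of order $s$.

If $s>\ell$, it is zero, because $H$ has rank at most $\ell$.

If $s<\ell$, then $\det H_{[s],[s]}=\prod_{j\le s}h'(r_j)\ge1$. So the minor is positive by Lemmas 3.1 and 3.4.

If $s=\ell$, let $G$ consist of the first $\ell$ rows of $\nabla r(x)$, followed by zero rows. The first $\ell$ rows of $H$ are obtained from those of $G$ by a lower triangular matrix $\Gamma$ with $\det\Gamma\ge0$. For both $H$ and $G$, only $I=[\ell]$ contributes to (3.6). Hence the minor for $H$ is $\det\Gamma$ times the minor for $G$. The latter is positive by Lemma 3.4, since $\det G_{[\ell],[\ell]}=1$. □

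It remains to regularize $F$ and to move its zero into the positive orthant. Put

$$\delta=\eta^{2n+1},\qquad\rho=\eta^{-n-1},\qquad K=6n^2b,\qquad f(z)=F(z-\rho e)+\delta\,(z-\rho e). \tag{3.17}$$

**Theorem 3.1**
The mapping $f$ belongs to $\mathscr F(n,K)$, with $z^0$ and $\mu_0$ independent of the line. For every $2^{-K}$-solution $z$, the integer nearest to $\sum_i(z_i-\rho)$ is $v_T$.

*Proof*
*The conditions (2.1) and (1.2).* The entries of $A$ lie in $[0,1]$. So $F$ is Lipschitz with constant $n^2\Theta\le1/(2\eta)$, and $f$ is Lipschitz with constant $L=1/\eta$.

Let $u=y-y'\ne0$ and $\theta=\eta\delta$. The $n$ open intervals $(\theta^{k+1}\|u\|,\theta^k\|u\|)$, $0\le k<n$, contain at most $n-1$ of the numbers $|u_i|$ in total. So one of them, say $(\theta\tau,\tau)$, contains none. Let $y''$ agree with $y$ where $|u_i|\ge\tau$, and with $y'$ elsewhere. Then $y''\ne y'$ and $\|y-y''\|\le\theta\tau$.

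By Lemmas 3.5 and 2.1, there is an index $i$ with $|u_i|\ge\tau$ and $u_i(F_i(y'')-F_i(y'))\ge0$. For this index,

$$u_i\big(F_i(y)-F_i(y')+\delta u_i\big)\ge\delta u_i^2-\frac{\theta\tau}{2\eta}|u_i|\ge\frac\delta2\tau^2\ge\theta^{2n-1}\|u\|^2\ge\eta^{5n^2}\|u\|^2 .$$

Thus (2.1) holds with $\alpha=\eta^{5n^2}$. By Lemma 2.2, (1.2) holds with $\kappa=nL/\alpha\le2^K$.

*The solution.* The entries of $B^{-1}$ are at most $n^{n^2}$ in absolute value. So the absolute row and column sums of $A^{-1}$ are at most $\eta^{-n}$.

The triangular map $x\mapsto r(x)$ is a homeomorphism of $\mathbb R^n$; let $x(r)$ be its inverse. On the cube $\|r\|\le2^{-n-3}$ all the cutoffs equal 1, and $\|x(r)\|\le2^{m+1}$. For $r$ in this cube and $z=A^{-1}x(r)+\rho e$, the equation $f(z)=0$ reads

$$h(r_j)=-\delta\,\big(A^{-T}A^{-1}x(r)\big)_j,\qquad j\in[n].$$

The right side is at most $\eta2^{m+1}\le2^{-n-3}$ in absolute value. Since $h(0)=0$ and $h'\ge1$ on $[-\frac14,\frac14]$, applying $h^{-1}$ gives a continuous map of the cube into itself. By Brouwer's theorem it has a fixed point $r^*$.

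Put $x^*=x(r^*)$. Then $\|A^{-1}x^*\|<\rho$, so $z^*=A^{-1}x^*+\rho e$ lies in $(0,2\rho)^n$ and solves (1.1). Lemma 3.2 with $j=n$ gives $|x_1^*-v_T|\le\frac18$.

*Recovering $v_T$.* By Lemma 2.2, a $2^{-K}$-solution $z$ satisfies $\|z-z^*\|\le2\eta^{n^2-1}\le1/(4n)$. The first row of $A$ is $e^T$. Hence $\sum_i(z_i-\rho)$ is within $\frac14$ of $x_1^*$, and so within $\frac38$ of $v_T$.

*The starting point.* Take $z^0=(\rho+\delta^{-2})e$ and $\mu_0=(\rho+\delta^{-2})/\delta$. Since $\|F\|\le n/2$ everywhere, each component of $z^0f(z^0)/\mu_0$ is within $n\delta/2$ of 1. Also $n\mu_0\le2n\delta^{-3}\le2^K$. So the last condition of Definition 2.1 holds. □

## 4. Analysis of the complexity of $\mathscr P_*(\kappa)$-NCP

We begin with the lower bound, which is unconditional.

**Theorem 4.1**
For every $n\ge2$ there is $K=O(n^4\log n)$ with the following property. A randomized algorithm that finds a $2^{-K}$-solution with probability greater than $1/3$ for every $f\in\mathscr F(n,K)$ must make at least $(2^n-2)/n$ queries in the worst case.

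*Proof*
Take $m=n+2$, so that $K=O(n^4\log n)$. Let $f$ be the mapping of Theorem 3.1 for the random line of Lemma 2.3. Suppose that the algorithm always makes at most $q$ queries.

By Lemma 3.3, it can be simulated with at most $nq$ calls to $\mathscr C$. By Theorem 3.1, its output reveals $v_T$ with probability greater than $1/3$. Lemma 2.3 then gives $nq\ge T-1=2^n-2$. □

In terms of the handicap bound $\kappa=2^K$, the number of queries is at least

$$\exp\Big(\Omega\big((\log\kappa/\log\log\kappa)^{1/4}\big)\Big),$$

although the dimension is only $O((\log\kappa)^{1/4})$. In particular, no bound polynomial in $n$ and $K$ is possible.

The lower bound could conceivably disappear once the algorithm may read a formula for $f$. To address this, we first show that $f$ is easy to evaluate.

**Lemma 4.1**
For rational $z$, the values $f(z)$ and $\nabla f(z)$ can be computed to accuracy $2^{-p}$ with polynomially many bit operations and calls to $\mathscr C$. The polynomial is in $n$, $m$, $p$ and the length of $z$.

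*Proof*
Compute $x=A(z-\rho e)$ exactly. Then follow the proof of Lemma 3.3, rounding each intermediate real number. For fixed discrete data, the formulas amplify rounding errors by a factor $2^{\mathrm{poly}(n,m)}$. So $p+\mathrm{poly}(n,m)$ binary places suffice, provided that the three kinds of discrete decision cause no harm.

1. *The test $\omega_j>\frac12$.* It can be decided wrongly only if $|\omega_j-\frac12|$ is within the rounding error. By (3.4), all $t_i$ with $i<j$ are then below 1, in both the exact and the rounded computation. So $s_i=\omega_i=0$ in both, and the wrong indices are irrelevant. Lemma 3.3 uses the answer of call $i$ only when $t_i\ge1$.
2. *The label in $s_j$.* If $t_j\ge1$, the three cases of Lemma 3.3 give the correct label. If $t_j<1$, the computed value of $\sigma(t_j-1)$ is within the rounding error of zero, and any label in $\{0,\dots,2^m\}$ will do.
3. *The stopping index.* Stop at the first $i$ whose computed $|r_i|$ exceeds $\frac3{32}$. The earlier residuals are then at most $\frac18$. Also $|r_i|>\frac1{16}$, so $\chi_j=0$ for all $j>i$.

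Finally, the chain rule applied to (3.1)–(3.3) bounds the second derivatives of $f$ by $2^{\mathrm{poly}(n,m)}$. Finite differences therefore give $\nabla f(z)$. □

We use two known search problems.

- In *Sink-of-Verifiable-Line* we are given circuits $S$ and $V$, a string $y$ and a binary integer $N$. It is promised that, for $k\le N$, $V(v,k)=1$ exactly when $v=S^{k-1}(y)$. The task is to find $S^{N-1}(y)$. Bitansky, Paneth and Rosen [4] proved that this problem has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist.
- In the promise version of *Unique-End-of-Potential-Line* [9], which defines promise-UEOPL, circuits give the successor, the predecessor and an integer potential of each vertex of a graph. It is promised that the edges form a single path from a given source of potential 0, and that the potential strictly increases along it. The task is to find the end of the path.

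**Theorem 4.2**
Consider the problem of finding a $2^{-K}$-solution for $f\in\mathscr F(n,K)$, where $K$ is given in unary and $f,\nabla f$ are given by a polynomial-time evaluation program. Both problems above reduce to it in polynomial time. Hence it is promise-UEOPL-hard, and it has no polynomial-time algorithm under the assumptions of [4].

*Proof*
By Theorem 3.1 and Lemma 4.1, it suffices to turn each problem into a verifiable line with a polynomial-time checker. We identify strings of length $m$ with labels in $[2^m]$.

For the first problem, choose $n\ge2$ with $T\ge N$ and put $v_k=S^{\min(k,N)-1}(y)$. The checker is built directly from $V$ and $S$.

For the second, choose $n\ge2$ so that all potentials are less than $T$. Let $v_k$ be the last vertex of the path whose potential is less than $k$. Then $v=v_k$ exactly when three conditions hold:

- $v$ is the source or has an incoming edge;
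- its potential is less than $k$;
- it has no outgoing edge to a vertex of potential less than $k$.

Moreover, $v_{k+1}$ is the successor of $v_k$ if that successor has potential $k$, and is $v_k$ otherwise. So the checker runs in polynomial time, and $v_T$ is the end of the path. □

Nested bisection, a folklore method, shows that the exponent in Theorem 4.1 is correct up to a logarithmic factor.

**Proposition 4.1**
For $f\in\mathscr F(n,K)$, a $2^{-K}$-solution can be found deterministically with $(O(nK))^n$ evaluations of $f$.

*Proof*
Put $R=2^K$ and $C=L/\alpha=2^{2K}$. Call $z\in[0,R]^n$ *$j$-balanced* if, for all $i\le j$, we have $f_i(z)\ge0$ unless $z_i=R$, and $f_i(z)\le0$ unless $z_i=0$. By Brouwer's theorem and (2.1), there is exactly one such point for given $z_{j+1},\dots,z_n$. The $n$-balanced point is $z^*$.

Two $(j-1)$-balanced points that agree beyond coordinate $j$ have $\Delta z_i\Delta f_i\le0$ for $i\ne j$. Hence $\Delta z_j\Delta f_j\ge\alpha\|\Delta z\|^2$. Along these points, therefore, $f_j$ increases in $z_j$ with slope at least $\alpha$, and $\|\Delta z\|\le C|\Delta z_j|$.

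Suppose that $(j-1)$-balanced points can be computed with error $\gamma$. The computed sign of $f_j$ is then correct whenever $z_j$ is farther than $C\gamma$ from its $j$-balanced value. So $\lceil\log_2(R/\gamma)\rceil$ bisection steps locate that value within $(C+1)\gamma$. One further recursive call gives the $j$-balanced point with error at most $3C^2\gamma$.

Start with $\gamma=2^{-2K}(3C^2)^{-n}$. Each level makes $O(nK)$ recursive calls. The final point is within $2^{-2K}$ of $z^*$, so it is a $2^{-K}$-solution. □

Table 1 collects the results.

| Access to $f$ | Complexity result |
|---|---|
| Local queries, $K=O(n^4\log n)$ as in Theorem 4.1 | at least $(2^n-2)/n$ queries, even with randomization |
| Function values, $K$ polynomial in $n$ | at most $2^{O(n\log n)}$ queries |
| Evaluation program | promise-UEOPL-hard |

Table 1. Complexity of finding a $2^{-K}$-solution in $\mathscr F(n,K)$.

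## 5. Illustrative examples

The following examples can be checked by hand. They illustrate the two steps of the construction.

**Example 5.1.** Let $n=2$, so that $T=3$ and $s_2=v_2$. Table 2 shows how the target of $x_1$ depends on $x_2$.

| Position of $x_2$ | $\omega_2$ | $t_1$ | $s_1$ |
|---|---|---|---|
| at least $1/4$ from $v_2$ | $0$ | $3$ | $v_1$ |
| exactly $3/16$ from $v_2$ | $1/2$ | $0$ | $0$ |
| within $1/8$ of $v_2$ | $1$ | $3$ | $v_3$ |

Table 2. The first target for $n=2$.

Setting $x_1=v_1$ while $x_2$ is far from $v_2$ makes the residual $r_2$ visible. Moving $x_2$ to $v_2$ then changes the target of $x_1$, and level 1 must be solved again. With $n$ levels, this repetition produces the factor $2^n$.

**Example 5.2.** Take $\eta=0.1$, which is already small enough for the following matrix $G$:

$$G=\begin{pmatrix}1&5\\-5&-24\end{pmatrix},\qquad A=\begin{pmatrix}1&1\\0.1&0.2\end{pmatrix},\qquad A^TGA=\begin{pmatrix}0.76&1.02\\0.02&0.04\end{pmatrix}.$$

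Both leading minors of $G$ equal 1, but $G$ is not a $\mathscr P_0$-matrix. The principal minors of $A^TGA$ are $0.76$, $0.04$ and $0.01$, all positive.

## 6. Conclusions and questions for further research

We have shown that the nonlinear $\mathscr P_*(\kappa)$-complementarity problem needs exponentially many local queries. This holds for smooth uniform $\mathscr P$-functions with a well-centered starting point, when all parameters have polynomial bit length. No choice of kernel function, search direction or update strategy can therefore give a query bound polynomial in $n$ and these bit lengths.

Three questions remain open.

- The hard mappings are nonlinear, and an affine mapping is determined by one query. We have not decided whether the $\mathscr P_*(\kappa)$-HLCP can be solved in polynomial time.
- We do not bound the smoothness constants used in [14, 21] by a polynomial. A bound logarithmic in $\kappa$ but polynomial in such a constant is not excluded.
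- The lower bound is superpolynomial in $\log\kappa$ but smaller than every positive power of $\kappa$. We do not know whether it can be raised to $\kappa^{c}$ for some $c>0$ in dimension polylogarithmic in $\kappa$.

## References

1. T. Abbot, D. Kane, P. Valiant: On algorithms for Nash equilibria. Unpublished manuscript, 2004.
2. Y.Q. Bai, M. El Ghami, C. Roos: A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. SIAM J. Optim. 15, 101–128, 2004.
3. C.H. Bennett: Time/space trade-offs for reversible computation. SIAM J. Comput. 18, 766–776, 1989.
4. N. Bitansky, O. Paneth, A. Rosen: On the cryptographic hardness of finding a Nash equilibrium. Proc. FOCS, 2015.
5. X. Chen, Y. Li, M. Yannakakis: Computing a fixed point of contraction maps in polynomial queries. Proc. STOC, 2024.
6. E. de Klerk, M. E.-Nagy: On the complexity of computing the handicap of a sufficient matrix. Math. Program. 129, 383–402, 2011.
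7. M. E.-Nagy, L.A. Végh: Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.
8. F. Facchinei, J.-S. Pang: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, 2003.
9. J. Fearnley, S. Gordon, R. Mehta, R. Savani: Unique end of potential line. J. Comput. System Sci. 114, 1–35, 2020.
10. M.E. Fisher, A.T. Fuller: On the stabilization of matrices and the convergence of linear iterative processes. Proc. Cambridge Philos. Soc. 54, 417–425, 1958.
11. D. Gale, H. Nikaidô: The Jacobian matrix and global univalence of mappings. Math. Ann. 159, 81–93, 1965.

<!-- -->

13. M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis: Exponential lower bounds for finding Brouwer fixed points. J. Complexity 5, 379–416, 1989.
14. B. Jansen, C. Roos, T. Terlaky, A. Yoshise: Polynomiality of primal-dual affine scaling algorithms for nonlinear complementarity problems. Math. Program. 78, 315–345, 1997.
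15. M. Kojima, N. Megiddo, T. Noma, A. Yoshise: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science 538, Springer, 1991.
16. H. Ma, L.A. Végh, A. Vladu: Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.
17. I. Mokrani, R. Chalekh, E.-A. Djeffal: Complexity analysis of large-update interior-point methods for $\mathscr P_*(\kappa)$-HLCP based on a new parametric kernel function. Stat. Optim. Inf. Comput. 14, 193–206, 2025.
18. J. Moré, W. Rheinboldt: On P- and S-functions and related classes of n-dimensional nonlinear mappings. Linear Algebra Appl. 6, 45–68, 1973.

<!-- -->

20. A. Nemirovski, S. Onn, U.G. Rothblum: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35, 52–78, 2010.
21. J. Peng, C. Roos, T. Terlaky: Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms. Princeton University Press, 2002.
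22. I. Schurr, T. Szabó: Finding the sink takes some time: an almost quadratic lower bound for finding the sink of unique sink oriented cubes. Discrete Comput. Geom. 31, 627–642, 2004.
23. G.Q. Wang, Y.Q. Bai: Polynomial interior-point algorithms for $\mathscr P_*(\kappa)$ horizontal linear complementarity problem. J. Comput. Appl. Math. 233, 248–263, 2009.
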